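# An Asymptotic Formula for the Doubly Nonnegative Bound on Quadratic Assignment Problems with Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The doubly nonnegative (DNN) relaxation of the Quadratic Assignment Problem (QAP) is much stronger in practice than the projected eigenvalue bound, but it has no comparable closed form. We derive an asymptotic formula for it on random data. Consider the general QAP of order $n$, with i.i.d. costs of mean zero, variance one and finite fourth moment. The optimal value is $o(n^2)$, while the projected eigenvalue bound and the standard semidefinite bounds without sign constraints are $-(2+o(1))n^2$. We prove that the DNN bound is $-(\kappa+o(1))n^2$ in probability, where $\kappa$ is given by an explicit variational formula. For every symmetric cost distribution $0<\kappa\le1$. For Gaussian costs $\kappa$ is a maximum over one scalar, numerically $0.997$. The same formula applies to Koopmans–Beckmann problems with one random matrix and one strongly regular matrix, under a scaling condition. This includes equipartition into order $\sqrt n$ parts.

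**Keywords:** Quadratic Assignment Problem, Eigenvalue Bounds, Doubly Nonnegative Relaxation, Random Matrices.

## 1 Introduction

In the general form due to Lawler [19], the Quadratic Assignment Problem is

$$\mathrm{QAP}(Q):\qquad \min\ \mathbf{vec}(X)^TQ\,\mathbf{vec}(X)\quad\text{s.t. } X\in\Pi,$$

where $Q$ is a symmetric $n^2\times n^2$ matrix and $\Pi$ is the set of $n\times n$ permutation matrices. The Koopmans–Beckmann problem $\mathrm{QAP}(A,B)$ is the case $Q=A\otimes B$.

Anstreicher [2] identified the projected eigenvalue bound of [12] with a semidefinite program, and showed how close that program is to the basic relaxation of Zhao, Karisch, Rendl and Wolkowicz [29]. He noted that the two bounds sometimes coincide, and that substantial gains come from constraints on individual entries of the matrix variable. Requiring all entries to be nonnegative gives the DNN bound, which is now used in exact solvers [13]. We ask how much these constraints gain, and whether the resulting bound can still be described by a formula.

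For random data, the optimal value is close to the average cost of an assignment [5], and linear programming bounds are weak [8]. For the max-cut relaxation with Gaussian data, the semidefinite and eigenvalue bounds agree asymptotically [22]. The difficult case is the one in which entrywise and spectral constraints both matter to leading order. The classical example is the Lovász number of a random graph. Juhász [16] found its order of magnitude, and Feige and Grinberg [9] studied the constant using free-probability heuristics. Conditions for exactness of QAP relaxations are given in [6]. We know of no earlier determination of the limiting DNN value in the models considered here.

For Gaussian costs our formula is

$$\kappa^2=\max_{L\ge0}\ \big[\gamma(L)^2+\sigma(L)^2-L\big].$$

Here $\gamma(L)$ is the best rearrangement product of the entries of the cost matrix with feasible entries of variance at most $L$. The quantity $\sigma(L)$ is the corresponding product of eigenvalues, as in the eigenvalue bound. Thus the DNN bound combines two elementary bounds by a Pythagorean rule.

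In the next section we define the bounds and the constant $\kappa$. In Section 3 we solve an infinite-dimensional problem indexed by series-parallel networks. Section 4 relates networks to finite matrices. In Section 5 we prove a limit theorem for programs with entrywise and spectral constraints (Theorem 5.3). We then apply it to the general QAP (Theorem 5.4) and to Koopmans–Beckmann problems with strongly regular $B$ (Theorem 5.5). Problems in which both $A$ and $B$ are random are not covered.

Several of our tools have precedents. The matrices in Section 4 are graph matrices [1]. Their norms are bounded by encoding walks, as in [10, 14]. Sharp orders for fixed shapes are known [28], but we need constants that are polynomial in the size of the shape, and uniform over linear combinations. Hermite structure for tree-shaped diagrams appears in [15]. Damping by length is an idea of Haagerup [11]. The alternation in Section 3 resembles orthogonal approximate message passing [21].

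**Notation.** We write $A\bullet B=\operatorname{tr}AB^T$, $A\circ B$ for the entrywise product, and $\|A\|$ for the spectral norm. The vector of ones is $e$, $E=ee^T$, and $P$ is the orthogonal projection onto $e^\perp$. The operator $\mathbf{vec}$ stacks rows. The name of a problem also denotes its value. "With high probability" means with probability tending to one. A *Wigner matrix with law $w$* is symmetric, with zero diagonal and independent copies of $w$ above the diagonal. We always assume $\mathbb Ew=0$ and $\mathbb Ew^4<\infty$. Such a matrix of order $N$ has norm $(2\|w\|_2+o(1))\sqrt N$ with high probability [3].

## 2 Eigenvalue and Semidefinite Bounds for QAP

We index $n^2\times n^2$ matrices by pairs $ia$. A *line* is the set of $n$ pairs with a given first coordinate, or with a given second coordinate. The DNN relaxation [29, 24] is

$$\begin{array}{lll}\mathrm{DNN}(Q):&\min&Q\bullet Y\\ &\text{s.t.}&\sum_aY_{ia,ja}=\delta_{ij},\quad \sum_iY_{ia,ib}=\delta_{ab},\\ &&\sum_{jb\in S}Y_{ia,jb}=Y_{ia,ia}\ \text{ for every line }S,\\ &&Y\succeq0,\quad Y\ge0.\end{array}$$

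The constraints force $Y_{ia,jb}=0$ when $ia$ and $jb$ are distinct and lie on a common line. These are the *gangster* entries. Let $\mathrm{GSDP}(Q)$ be the relaxation that keeps these zeros but drops $Y\ge0$. The basic relaxation [2, (14)] lies between $n\lambda_{\min}(Q)$ and $\mathrm{GSDP}(Q)$. The average of $\mathbf{vec}(X)\mathbf{vec}(X)^T$ over $\Pi$ is the feasible point

$$\bar Y=\frac{E\otimes E}{n^2}+\frac{P\otimes P}{n-1}.$$

Let the columns of $V$ be an orthonormal basis of $e^\perp$. The projected eigenvalue bound substitutes $X=V\hat XV^T+E/n$, and bounds the linear term by a linear assignment problem. In $\mathrm{PB}(A,B)$ the quadratic term is bounded by the minimal product of the eigenvalues of $V^TAV$ and $V^TBV$. For general $Q$ we bound it by $(n-1)\lambda_{\min}((V\otimes V)^TQ(V\otimes V))$, and call the result $\mathrm{PB}(Q)$.

Call a closed interval *admissible* if it has $0$ in its interior and is not all of $\mathbb R$. It is described by one or two inequalities $\beta+\eta t\ge0$, with $\beta>0$ and $\eta=\pm1$. We call each such $(\beta,\eta)$ a *side*. For admissible $\mathcal I,\mathcal J$ and a symmetric matrix $W$ of order $N$, define

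$$\begin{array}{lll}\mathrm{BOX}(W,\mathcal I,\mathcal J):&\min&W\bullet M\\ &\text{s.t.}&M=M^T,\quad\operatorname{diag}(M)=0,\quad Me=0,\\ &&M_{ij}\in\mathcal I,\quad\lambda_i(M)\in\sqrt N\,\mathcal J\quad\text{for all }i,j.\end{array}$$

The next lemma is a case of the symmetry reduction in [18].

**Lemma 2.1** *Let $B$ be the adjacency matrix of a strongly regular graph with edge density $p\in(0,1)$, and eigenvalues $r>s$ on $e^\perp$. Put*

$$\mathcal I_n=[-1,(1-p)/p],\qquad \mathcal J_n=[s+p,\ r+p]/(p\sqrt n).$$

*Then $\mathrm{DNN}(A\otimes B)=p\,e^TAe+p\,\mathrm{BOX}(A,\mathcal I_n,\mathcal J_n)$ for every symmetric $A$ with zero diagonal.*

*Proof:* Let $B_0=B-p(E-I)$. Its eigenvalues on $e^\perp$ are $r'=r+p$ and $s'=s+p$. Its trace is zero, so

$$\|B_0\|_F^2=n(n-1)p(1-p)=-(n-1)r's'.$$

For feasible $Y$, the map $\Phi(C)_{ij}=\sum_{a,b}C_{ab}Y_{ia,jb}$ fixes $I$ and $E$, and preserves nonnegativity and semidefiniteness. Hence $M=\Phi(B_0)$ has entries in $[-p,1-p]$ and satisfies $s'P\preceq M\preceq r'P$. Its diagonal is zero because the gangster entries vanish.

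Conversely, given such an $M$, the two expressions for $\|B_0\|_F^2$ show that $\bar Y+M\otimes B_0/\|B_0\|_F^2$ is nonnegative and semidefinite. It satisfies the equality constraints, and has $\Phi(B_0)=M$. □

Let $g$ be a standard Gaussian variable independent of $w$, and let $\zeta$ have the semicircle law on $[-2,2]$. For $L\ge0$ put

$$\sigma_{\mathcal J}(L)=\max\{\mathbb E\,\zeta\psi(\zeta):\ \psi\in\mathcal J,\ \mathbb E\psi=0,\ \mathbb E\psi^2\le L\},$$

and define $\gamma_{\mathcal I}(L)$ in the same way using $g$ and $\mathcal I$. The maxima are attained by weak compactness. Note that $\sigma_{\mathcal J}(L)\le\min(\sqrt L,2\beta)$ for each side $(\beta,\eta)$ of $\mathcal J$. Our constant is

$$\kappa(w,\mathcal I,\mathcal J)=\sup\Big\{-\mathbb Ew\varphi:\ \varphi\in\mathcal I,\ \ \mathbb E\varphi=0,\ \ \mathbb E\varphi^2\le L\le(\mathbb Eg\varphi)^2+\sigma_{\mathcal J}(L)^2\Big\}.\tag{1}$$

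The supremum is over $L\ge0$ and functions $\varphi=\varphi(w,g)$. Letting $\varphi$ depend on further random variables does not change it, since we can condition on $(w,g)$.

**Proposition 2.2** *Let $\mathcal K=[-1,\infty)$.*

1. *For any coupling of $w$ and $w'$, and any side $(\beta,\eta)$ of $\mathcal J$, $\ |\kappa(w,\mathcal I,\mathcal J)-\kappa(w',\mathcal I,\mathcal J)|\le2\beta\|w-w'\|_2$.*
2. *If $w$ is standard Gaussian, then $\kappa(w,\mathcal I,\mathcal J)^2=\max_{L\ge0}[\gamma_{\mathcal I}(L)^2+\sigma_{\mathcal J}(L)^2-L]$.*
3. *If $\mathbb Ew^2=1$, then $\kappa(w,\mathcal K,\mathcal K)>0$. If $w$ is also symmetric, then $\kappa(w,\mathcal K,\mathcal K)\le1$.*
4. *If $\mathbb Ew^2=1$, then $\kappa(w,[-C,C],\mathcal K)\to2$ as $C\to\infty$.*

*Proof:* Take $g$ independent of $(w,w')$. A feasible $\varphi$ satisfies

$$\|\mathbb E[\varphi\mid w,w']\|_2^2\le L-(\mathbb Eg\varphi)^2\le4\beta^2,$$

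which gives part 1.

For Gaussian $w$, rotation invariance shows that the vectors $(\mathbb Ew\varphi,\mathbb Eg\varphi)$ with $\varphi\in\mathcal I$, $\mathbb E\varphi=0$ and $\mathbb E\varphi^2\le L$ fill the disc of radius $\gamma_{\mathcal I}(L)$. This gives part 2. The maximum exists because the entropy inequality gives $\gamma_{\mathcal I}(L)^2\le2\alpha^2\log(1+L/\alpha^2)$ for a side $(\alpha,\eta)$ of $\mathcal I$.

Since $\sigma_{\mathcal K}(L)^2=L$ for $L\le1/4$, every centered function of $w$ with small supremum norm is feasible. Thus $\kappa>0$. If $w$ is symmetric and $F=1+\varphi\ge0$, then $\mathbb EF(w,g)F(-w,-g)\ge0$. The odd part of $F$ therefore has squared norm at most $(1+L)/2$, so

$$(\mathbb Ew\varphi)^2+(\mathbb Eg\varphi)^2\le(1+L)/2.$$

Likewise $\sigma_{\mathcal K}(L)^2\le(1+L)/2$. Adding these and using the last constraint in (1) gives $(\mathbb Ew\varphi)^2\le1$.

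In part 4 the upper bound follows from part 1 with $w'=0$. For $0<t<2$, choose $L$ with $\sigma_{\mathcal K}(L)>t$, and $s$ with $L-\sigma_{\mathcal K}(L)^2<s^2<L-t^2$. Then $\varphi=-tw+sg$ satisfies both inequalities in (1) strictly. It still does after truncation at a high level and recentering. □

## 3 A Limiting Problem

Fix $m$, and let $\xi$ be uniform on $\{\pm1\}^m$. A *label* is a nonconstant character $\chi(\xi)=\prod_{l\in S}\xi_l$.

A *network* is a simple graph with labelled edges and two terminals, the source and the target, that can be built from single edges by series and parallel composition. Compositions that create double edges are excluded. Networks are taken up to isomorphisms preserving labels and each terminal. Let $v(H)$ be the number of vertices of $H$, and $\operatorname{aut}(H)$ its number of automorphisms. Let $H^T$ be $H$ with its terminals exchanged.

Call a network a *strand* if it is a series composition, and a *block* otherwise. The following facts follow by induction on the construction.

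- $H$ has at most $2v(H)$ edges, and each vertex lies on a path from source to target. Hence, for every vertex $c$, each component of $H-c$ contains a terminal.
- $H$ is uniquely a series composition of blocks, which we regard as a word. The junctions are exactly its cut vertices.
- $H$ is uniquely a parallel composition of at most one edge and a multiset of strands. The nonterminal vertices of a strand induce a connected graph.

Adjoin a symbol $\mathbf1=\mathbf1^T$ with $v(\mathbf1)=1$. Let $\ell^2$ be the real Hilbert space with the networks and $\mathbf1$ as an orthonormal basis, and let $\mathcal A$ be their linear span. We abbreviate $\beta\mathbf1$ to $\beta$. Let $\mathcal H$ consist of the symmetric elements $f=f^T$ orthogonal to $\mathbf1$. Then

$$\mathcal H=\mathcal H_0\oplus\mathcal H_s\oplus\mathcal H_p,$$

where the summands are supported on single edges, on strands, and on the remaining blocks. We view $\ell^2$ in two ways.

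*Entries.* Take independent standard Gaussians $x_U$, one for each strand $U$, independent of $\xi$. Suppose $H$ consists of an edge labelled $\chi$ and $k_U$ copies of each strand $U$. Identify $H$ with

$$\chi(\xi)\prod_Uh_{k_U}(x_U),$$

where the $h_k$ are the orthonormal Hermite polynomials, and $\chi=1$ if the edge is absent. This identifies $\ell^2$ with $L^2(\xi,x)$. Elements of $\mathcal H_0$ are functions of $\xi$, and elements of $\mathcal H_s$ are linear in $x$. Let $\mathcal C$ be the set of $f\in\mathcal H$ with values in $\mathcal I$ almost surely.

*Eigenvalues.* Regard $\mathbf1$ as the empty word, and multiply words by

$$H\cdot H'=\sum_{u:\ H=au,\ H'=u^Tb}ab,\tag{2}$$

where juxtaposition is concatenation and $u$ may be empty. This is the Wick product on the full Fock space over the blocks. We use the following standard facts.

- The left multiplications are bounded, and the coefficient of $\mathbf1$ is a faithful trace on the von Neumann algebra they generate [27, §2.6].
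- A unit vector $u\in\mathcal H_0\oplus\mathcal H_p$ has the law of $\zeta$. The $k$th orthonormal polynomial in $u$ is its $k$th concatenation power, which lies in $\mathcal H_s$ for $k\ge2$.
- A symmetric $f\in\ell^2$ is a limit of sums of squares $K^T\cdot K$, $K\in\mathcal A$, if and only if $\langle f,K^T\cdot K\rangle\ge0$ for all $K\in\mathcal A$. This is self-duality of the positive cone in noncommutative $L^2$ [26, Ch. IX], together with Kaplansky's density theorem and passage to real parts. We then write $f\succeq0$.

Let $\mathcal S$ be the set of $f\in\mathcal H$ with $\beta+\eta f\succeq0$ for each side of $\mathcal J$. Both $\mathcal C$ and $\mathcal S$ are closed and convex.

For $0<\theta<1$ define $T_\theta H=\theta^{v(H)-1}H$. Put $\|f\|_*^2=\sum_Hv(H)^6f(H)^2$. Then $T_\theta$ is bounded from $\ell^2$ to this stronger norm.

**Lemma 3.1** *In the first view $T_\theta$ is a Markov operator that preserves polynomials and trigonometric polynomials. In the second view it preserves sums of squares.*

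*Proof:* The quantity $v(H)-2$ is additive under parallel composition. So $T_\theta$ applies the Ornstein–Uhlenbeck operator with correlation $\theta^{v(U)-2}$ to each $x_U$, and then shrinks toward the mean by the factor $\theta$. This proves the first claim.

For the second, adjoin a primed copy $b'$ of each block $b$. The substitution

$$b\mapsto t_bb+\sqrt{1-t_b^2}\,b',\qquad t_b=\theta^{v(b)-1},$$

preserves inner products and transposition, so it extends to a homomorphism $\iota$ for (2). Let $\mathcal E$ delete all words containing a primed letter. Then $T_\theta=\mathcal E\iota$, and $\mathcal E$ commutes with left and right multiplication by $\mathcal A$.

Write $\iota K=\sum_uu\cdot K_u$, where $K_u\in\mathcal A$ and each word $u$ is empty or ends in a primed letter. By (2), $\mathcal E(u^T\cdot\tilde u)=\delta_{u\tilde u}$ for two such words. Therefore $T_\theta(K^T\cdot K)=\sum_uK_u^T\cdot K_u$. □

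Apart from $\mathcal H_0$, the part of $f$ that is linear in one view is exactly the part that is nonlinear in the other. This allows us to solve the limiting problem.

**Theorem 3.2** *For $\omega\in\mathcal H_0$, $\ \inf\{\langle\omega,f\rangle:f\in\mathcal C\cap\mathcal S\}=-\kappa(\omega(\xi),\mathcal I,\mathcal J)$.*

*Proof:* Let $f=f_0+f_s+f_p\in\mathcal C\cap\mathcal S$, $L=\|f\|^2$ and $t=\|f_0+f_p\|$. If $t>0$, project $f$ onto the closed span of the polynomials in $u=(f_0+f_p)/t$. The result is a function $\psi(u)$ with $\mathbb E\psi=0$, $\mathbb E\psi^2\le L$ and $\mathbb E\zeta\psi=t$. Testing against squares of polynomials in $u$ shows that $\psi\in\mathcal J$. Thus $t\le\sigma_{\mathcal J}(L)$.

In the first view, take $\varphi=f$ and $g=f_s/\|f_s\|$, or an independent Gaussian if $f_s=0$. Since $L=\|f_s\|^2+t^2$, this is feasible in (1). Hence $\langle\omega,f\rangle\ge-\kappa$.

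Conversely, let $(\varphi,L)$ be feasible in (1), and regard $\varphi$ as a function of $(\xi,g)$. We may assume $s=\mathbb Eg\varphi\ge0$. Put $f_0=\mathbb E[\varphi\mid\xi]$ and $r^2=L-\|f_0\|^2-s^2$. We make two claims.

(a) *For $y\in\mathcal H_s$ with $\|y\|\le s$, there is $z\in\mathcal H_p$ with $\|z\|\le r$ and $f_0+y+z\in\mathcal C$.*

If $s=0$, take $z=0$. Otherwise realize $g$ as $(y+\sqrt{s^2-\|y\|^2}\,g')/s$, where $g'$ is a new Gaussian. Set

$$z=\mathbb E[\varphi-f_0-sg\mid\xi,x].$$

This is symmetric, has norm at most $r$, and is orthogonal to every function of $\xi$ and to every $x_U$. Moreover $f_0+y+z=\mathbb E[\varphi\mid\xi,x]\in\mathcal I$.

(b) *For $z\in\mathcal H_p$ with $\|z\|\le r$, there is $y\in\mathcal H_s$ with $\|y\|\le s$ and $f_0+y+z\in\mathcal S$.*

Let $\psi$ attain $\sigma=\sigma_{\mathcal J}(L)$, and let $t=\|f_0+z\|$. Then $t^2\le L-s^2\le\sigma^2$. If $t=0$, take $y=0$. Otherwise the element $(t/\sigma)\,\psi((f_0+z)/t)$ lies in $\mathcal S$. It has the form $f_0+z+y$, with $y\in\mathcal H_s$ and $\|y\|^2\le L-\sigma^2\le s^2$.

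Start with $y_0=0$, and apply (a) and (b) alternately. We obtain bounded sequences with

$$f_0+y_k+z_k\in\mathcal C,\qquad f_0+y_{k+1}+z_k\in\mathcal S.$$

The averages of these two expressions over $0\le k<K$ differ by $y_K/K$, so they have a common weak limit point $f$. Closed convex sets are weakly closed, so $f\in\mathcal C\cap\mathcal S$. Finally $\langle\omega,f\rangle=\mathbb E\omega\varphi$. □

## 4 Network Matrices

Let $\xi_{ij}=\xi_{ji}$, $1\le i<j\le N$, be independent copies of $\xi$. For a network $H$, let $R(H)$ have zero diagonal and off-diagonal entries

$$R(H)_{ij}=\big(\operatorname{aut}(H)N^{v(H)-2}\big)^{-1/2}\sum_\phi\ \prod_{\text{edges }ab}\chi_{ab}(\xi_{\phi(a)\phi(b)}).$$

The sum is over injections $\phi$ of the vertices into $\{1,\dots,N\}$ that send the source to $i$ and the target to $j$. Set $R(\mathbf1)=\sqrt NI$, and extend linearly.

Let $D=(\log N)^{3/4}$ and $q=\lceil\log N\rceil$. Then $(qD)^{O(D)}=N^{o(1)}$. In particular there are $N^{o(1)}$ networks with at most $D$ vertices.

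In a list of placed networks, an edge is *cancelled* if the product of its labels is identically one. The product of all the characters in the list has expectation one if every edge is cancelled, and zero otherwise.

**Lemma 4.1** *There is an absolute constant $C$ with the following property. For each $K\in\mathcal A$ supported on $\{v(H)\le D\}$, we have $\|R(K)\|\le C\|K\|_*\sqrt N$ with probability $1-O(N^{-2})$.*

*Proof:* By Cauchy–Schwarz over $v$, it suffices to treat a unit vector $K$ supported on networks with exactly $v$ vertices. We show that $\|R(K)\|\le Cv^2\sqrt N$ with probability at least $1-N^{-3}$.

For each copy $\Gamma$ of $H$ on $\{1,\dots,N\}$, put $p(\Gamma)=K(H)^2\operatorname{aut}(H)N^{-v}$. Then $\sum_\Gamma p(\Gamma)\le1$, and $\Gamma$ has coefficient $\pm N\sqrt{p(\Gamma)}$ in $R=R(K)$. Hence

$$\mathbb E\operatorname{tr}(RR^T)^q\le N^q\sum\prod_{t=1}^{2q}\sqrt{Np(\Gamma_t)}.\tag{3}$$

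The sum is over closed walks $\Gamma_1,\dots,\Gamma_{2q}$, each copy starting where the preceding one ends, in which all edges are cancelled. At even steps $p$ is formed from $K^T$.

Regard the initial vertex as also occurring at times $0$ and $2q+1$. Every vertex occurs at least twice. Split the vertices of $\Gamma_t$ into first occurrences $F_t$, last occurrences $L_t$, and the rest $S_t$. No edge joins $F_t$ to $L_t$, since it could not be cancelled. The source is not in $F_t$ and the target is not in $L_t$. Thus $S_t\ne\emptyset$.

We define weights with $a_tb_t\ge Np(\Gamma_t)$. We then bound the sum of $a_t$ over possible steps given the past, and the sum of $b_t$ given the future.

*Suppose $|S_t|\ge2$.* Put

$$a_t=\sqrt{v!}\,N^{-|F_t|-(|S_t|-1)/2},\qquad b_t=\sqrt{v!}\,N^{-|L_t|-(|S_t|-1)/2}.$$

Given the past, choose the network, the splitting, the positions of its old vertices, and then its new vertices. The sum of $a_t$ is at most $(qv)^{O(v)}N^{-1/2}\le1$. The same bound holds for $b_t$ given the future.

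*Suppose $S_t=\{c\}$.* Each component of $\Gamma_t-c$ contains a terminal, and lies wholly in $L_t$ or wholly in $F_t$. So $\Gamma_t$ is the series composition at $c$ of a part $\Gamma'$ on $L_t\cup\{c\}$ and a part $\Gamma''$ on $F_t\cup\{c\}$. Either part may be trivial.

The labelled edges of $\Gamma_t$ at a vertex of $L_t$ are exactly the edges there that the past has left uncancelled. Search the uncancelled graph breadth first from the source, in a fixed order. The vertex $c$ is among the first $v$ vertices found, and it determines $\Gamma'$. Thus the past leaves at most $v$ choices for $\Gamma'$. Likewise the future leaves at most $v$ choices for $\Gamma''$.

Let $\bar p(\Gamma')$ be the sum of $p$ over copies with initial part $\Gamma'$. Put

$$a_t=p(\Gamma_t)/\bar p(\Gamma'),\qquad b_t=N\bar p(\Gamma').$$

Given the past, the $a_t$ sum to at most $v$. By symmetry, the copies containing a given vertex $c$ have total weight at most $v/N$. So given the future, the $b_t$ sum to at most $v^2$.

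By Cauchy–Schwarz, the sum in (3) is at most

$$\Big(\sum\prod a_t\Big)^{1/2}\Big(\sum\prod b_t\Big)^{1/2}\le N(2v^2)^{2q}.$$

Markov's inequality completes the proof. □

For $i\ne j$, let $x_{ij}$ be the family of numbers $R(U)_{ij}$, indexed by the strands $U$.

**Lemma 4.2** *Fix $K,K'\in\mathcal A$ and a finite set $\mathcal U$ of strands. With probability $1-O(N^{-2})$ the following hold uniformly in the matrix indices.*

1. *$R(U)_{ij}=O(\sqrt{\log N})$ for $U\in\mathcal U$.*
2. *$R(H)_{ij}=H(\xi_{ij},x_{ij})+O(N^{-1/2+o(1)})$ for $i\ne j$, and for all networks $H$ with $v(H)\le D$ whose parallel decomposition uses only strands in $\mathcal U$.*
3. *The entries of $R(K)R(K')/\sqrt N-R(K\cdot K')$ are $O(N^{-1/2+o(1)})$ off the diagonal, and $O(N^{o(1)})$ on it.*

*Proof:* For part 1, let $U$ have $k$ nonterminal vertices. Expand $\mathbb ER(U)_{ij}^{2q}$, and split the nonterminal vertices of each placement into $F_t,L_t,S_t$ as above. Since $\sum|F_t|=\sum|L_t|$, the normalization $N^{-qk}$ equals $\prod_tN^{-|F_t|-|S_t|/2}$.

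Given the past, steps with $S_t\neq\emptyset$ have total weight $o(1)$. If $S_t=\emptyset$, connectedness makes all $k$ occurrences first, or all last. The former steps have total weight at most one. In the latter case the vertices form a component of the uncancelled graph with $i,j$ deleted, which leaves $O(q)$ choices. There are at most $q$ such steps. So the moment is at most $(Cq)^q$, and part 1 follows.

For the other parts, expand a product of two sums according to which vertices coincide, and remove the cancelled edges. Call $i$ and $j$ the roots. If a pattern has $v$ other vertices, of which $v_0$ are isolated, then orthogonality of characters bounds the $L^2$ norm of its sum by $\sqrt{v!}\,N^{(v+v_0)/2}$.

Bonami's inequality [23] states that $\|f\|_q\le(q-1)^{\deg f/2}\|f\|_2$ for a polynomial in independent signs. Our degrees are $O(D)$. So the $L^2$ bounds give uniform bounds with the required probability, at a cost of $N^{o(1)}$.

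Call a shared vertex *matched* if it is not a root and all its edges are cancelled. It then has the same labelled neighborhood in both factors.

For part 2, consider $R(U)_{ij}R(H)_{ij}$, where $H$ has no edge between its terminals and contains $k$ copies of $U$. After normalization, each unmatched shared vertex other than a root costs a factor $N^{-1/2}$. The nonterminal part of $U$ is connected. So in the remaining patterns it is either disjoint from $H$, or $U$ coincides with one of its $k$ copies. Counting automorphisms gives

$$R(U)_{ij}R(H)_{ij}=\sqrt{k+1}\,R(H+U)_{ij}+\sqrt k\,R(H-U)_{ij}+O(N^{-1/2+o(1)}),$$

where an empty parallel composition has value one. This is the Hermite recurrence. By part 1, errors grow by at most $(\log N)^{O(D)}$ when it is iterated. An edge between the terminals multiplies the entry by exactly $\chi(\xi_{ij})$. This proves part 2.

For part 3 it suffices to take networks $H,H'$. The target of $H$ is identified with the source of $H'$, at a vertex $d$. Let $b$ be the number of unmatched shared vertices. For $i\neq j$, the normalized pattern has $L^2$ norm $O(N^{(1-b)/2})$. We cannot have $b=0$, since matching would propagate from $d$ to a root.

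Suppose $b=1$, with unmatched shared vertex $c$. A component of $H-c$ that contains a matched vertex is wholly matched. It contains a terminal, which must be $d$. The same holds in $H'$. Thus either $c=d$ and nothing else is shared, or a final word $u$ of $H$ coincides with an initial word $u^T$ of $H'$ and nothing else is shared. These are the terms of (2). Each occurs in $\operatorname{aut}(u)$ patterns, with $v(u)-1$ free vertices. Since $\operatorname{aut}$ is multiplicative in series, its normalized coefficient is $1+O(1/N)$.

For $i=j$ the root is shared, and the bound is $O(N^{(2-b)/2})$. Now $b=1$ forces complete cancellation with $H'=H^T$, which contributes $\sqrt N(1+O(1/N))$. □

## 5 Asymptotic Values of the Relaxations

Feasible points of $\mathrm{DNN}(Q)$ need not have a constant diagonal, so we enlarge the feasible set of BOX. Call a symmetric $M$ with zero diagonal *loosely feasible* if

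- its entries lie in $\mathcal I$ and sum to zero;
- for each side $(\beta,\eta)$ of $\mathcal J$ there are $Z\succeq0$ and $|c|\le1$ with $\operatorname{tr}Z\le\beta N^{3/2}+N$ and $Z_{ij}=\eta M_{ij}+c$ for $i\ne j$.

Such an $M$ satisfies

$$\sum_{i,j}|M_{ij}|=O(N^2),\qquad |G\bullet M|\le(\beta N^{3/2}+2N)\|G\|\quad\text{whenever }\operatorname{diag}(G)=0.\tag{4}$$

In Lemma 5.1 and Theorem 5.3 it suffices to treat $W=R(\omega)$ with $\omega\in\mathcal H_0$. To see this, write $w$ as a function of a uniform variable, let $\xi$ encode its first $m$ binary digits, and put $\omega=\mathbb E[w\mid\xi]$. Then $W-R(\omega)$ is a Wigner matrix whose entry variance tends to zero as $m\to\infty$. Its effect on the objective is controlled by (4), and its effect on $\kappa$ by Proposition 2.2.

**Lemma 5.1** *Let $W$ be a Wigner matrix with law $w$, and let $\delta>0$. With high probability, every loosely feasible $M$ has $W\bullet M\ge-(\kappa(w,\mathcal I,\mathcal J)+\delta)N^2$.*

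*Proof:* By Borel–Cantelli, almost surely each instance of Lemmas 4.1 and 4.2 with fixed rational data holds for all large $N$. Fix such an outcome. Suppose that the claim fails for matrices $M$ along a subsequence.

By (4) and Lemma 4.1, we may assume that $\ell(H)=\lim R(H)\bullet M/N^2$ exists for every network. The restriction of $\ell$ to networks with $v$ vertices has norm $O(v^2)$. Set $\ell(\mathbf1)=0$. Then $f=T_\theta\ell$ belongs to $\mathcal H$. We will also use $R(H)\bullet E=O(N^{3/2})$.

Take a side $(\beta,\eta)$ of $\mathcal J$, with its matrix $Z$. For $K\in\mathcal A$ we have $R(K)^TR(K)\bullet Z\ge0$. Divide by $N^{5/2}$ and apply part 3 of Lemma 4.2. The errors vanish in the limit, by (4) and the bound on $\operatorname{tr}Z$. Hence $\beta+\eta\ell$ is nonnegative on sums of squares. Lemma 3.1 gives $f\in\mathcal S$.

Take a side $(\alpha,\eta)$ of $\mathcal I$, and a polynomial $F(\xi,x)\ge0$. Then

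$$\sum_{i\ne j}F(\xi_{ij},x_{ij})(\alpha+\eta M_{ij})\ge0.$$

By part 2 of Lemma 4.2, $\alpha+\eta\ell$ is nonnegative on $F$. By Lemma 3.1, so is $\alpha+\eta f$. Polynomials are dense in $L^4(\xi,x)$, so their squares are dense in the nonnegative cone of $L^2$. Thus $f\in\mathcal C$.

Theorem 3.2 now gives $\theta\,\ell(\omega)\ge-\kappa$. Letting $\theta\to1$ yields a contradiction. □

For the converse we must satisfy the entrywise and spectral constraints at the same time. The errors in part 3 of Lemma 4.2 need not be small in spectral norm, and the next lemma removes them.

**Lemma 5.2** *Let $F\in\mathcal H$ have $\|F\|_*<\infty$. Let $G$ be the image under $R$ of its restriction to $\{v(H)\le D\}$. Suppose that, for each side of $\mathcal J$, the element $\beta+\eta F$ is within $\delta>0$ of a sum of squares in $\|\cdot\|_*$. Then with high probability $\|G\|=O(\sqrt N)$, and there are a symmetric $\Delta$ and a set of at most $N^{0.9+o(1)}$ bad indices such that*

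1. *$\eta(G+\Delta)\succeq-(\beta+C\delta)\sqrt NI$ for each side, with $C$ absolute;*
2. *on the other indices, $\Delta$ is a sum of three matrices of the form $(u_i^Tv_j)$, with $\max\|u_i\|\max\|v_j\|=O(N^{-0.3})$.*

*Proof:* Let $\Sigma$ be one of the sums of squares. By Lemma 4.2, $R(\Sigma)$ is a semidefinite matrix plus a symmetric error of Frobenius norm at most $N^{1/2+o(1)}$. Let $\Lambda$ project onto the span of all eigenvectors of these errors whose eigenvalues exceed $N^{0.45}$ in modulus. Its rank is at most $N^{0.1+o(1)}$.

Define $\Delta$ by $G+\Delta=(I-\Lambda)G(I-\Lambda)$. Lemma 4.1 bounds $\|G\|$ and $\|R(\Sigma)-\beta\sqrt NI-\eta G\|$, and part 1 follows.

Call $i$ bad if $\|\Lambda e_i\|>N^{-0.4}$ or $\|\Lambda Ge_i\|>N^{0.1}$. Summing squares bounds the number of bad indices. Part 2 follows from $\Delta=-\Lambda G-G\Lambda+\Lambda G\Lambda$. □

To restore the equality constraints we use a linear map on matrices of order $n\ge3$:

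$$\Psi(X)=P(X-\mathcal DX)P,\qquad \mathcal DX=\operatorname{Diag}\big((P\circ P)^{-1}\operatorname{diag}(PXP)\big).$$

The matrix $\Psi(X)$ has zero diagonal and zero row and column sums. Note that $P\circ P=(1-2/n)I+E/n^2$. So if $\operatorname{diag}(X)=0$, each entry of $\mathcal DX$ and of $\Psi(X)-X$ is a linear combination of row and column averages of $X$, with coefficients of bounded absolute sum.

**Theorem 5.3** *Let $W$ be a Wigner matrix of order $N$ with law $w$, and let $\mathcal I,\mathcal J$ be admissible. Then, in probability,*

$$N^{-2}\,\mathrm{BOX}(W,\mathcal I,\mathcal J)\to-\kappa(w,\mathcal I,\mathcal J).$$

*Moreover, for each $\epsilon>0$, with high probability a value at most $-(\kappa-\epsilon)N^2$ is attained by a feasible $M$ with $\max|M_{ij}|=O(1)$ and $\|M\|=O(\sqrt N)$.*

*Proof:* Feasible matrices are loosely feasible, so Lemma 5.1 gives the lower bound. By Theorem 3.2, it remains to realize a given $f\in\mathcal C\cap\mathcal S$. Fix $\theta<1$ and $\delta>0$.

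We first approximate $f$ by a trigonometric polynomial with values in $\mathcal I$. Let $\mathcal U$ be a finite set of strands closed under transposition. Given $x$, draw independent variables $z_U$, $U\in\mathcal U$, that are binomial with $k$ trials and success probability $(1+\sin(x_U/b))/2$. Put

$$\tilde f=\mathbb E\big[\,\mathbb E[f\mid\xi,z]\ \big|\ \xi,x\big].$$

This is a centered symmetric trigonometric polynomial in $x$, and it lies in $\mathcal I$ everywhere. It tends to $f$ in $L^2$ as $k\to\infty$, then $b\to\infty$, and then $\mathcal U$ increases. So we can arrange that $F=T_\theta\tilde f$ satisfies $\|F-T_\theta f\|_*<\delta/2$.

By Lemma 3.1, $F$ is a trigonometric polynomial with values in $\mathcal I$. Also $\beta+\eta T_\theta f$ is a $\|\cdot\|_*$-limit of sums of squares. Thus Lemma 5.2 applies to $F$.

We claim that $G_{ij}=F(\xi_{ij},x_{ij})+o(1)$, uniformly for $i\ne j$. For the monic Hermite polynomials,

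$$e^{\mathrm itx}=e^{-t^2/2}\sum_l\frac{(\mathrm it)^l}{l!}\mathrm{He}_l(x),\qquad \sum_l\frac{(2|t|)^l}{l!}|\mathrm{He}_l(x)|\le\mathbb Ee^{2|t|(|x|+|g|)},$$

the latter because $\mathrm{He}_l(x)=\mathbb E(x+\mathrm ig)^l$. Terms of $F$ with more than $D$ vertices have Hermite degree at least $cD$, for a constant $c>0$. By part 1 of Lemma 4.2, their sum at $x_{ij}$ is at most $2^{-cD}e^{O(\sqrt{\log N})}=o(1)$. Part 2 of that lemma now proves the claim.

Declare $i$ bad also if $|(Ge)_i|>N^{3/4}$. This adds $O(\sqrt N)$ indices. Obtain $G'$ from $G+\Delta$ by setting the bad rows and columns, and the diagonal, to zero. The entries of $G'$ are bounded and within $o(1)$ of $\mathcal I$. Its row averages are $o(1)$. Its eigenvalues are within $(C\delta+o(1))\sqrt N$ of $\sqrt N\mathcal J$. Consequently

$$M=(1-C'\delta)\Psi(G')$$

is feasible for large $N$, where $C'$ depends only on $\mathcal J$. It satisfies the stated bounds.

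Finally $W\bullet\Psi(G')=W\bullet G+o(N^2)$. Taking traces in part 3 of Lemma 4.2, and bounding the tail of $F$ by Lemma 4.1, gives $W\bullet G/N^2\to\langle\omega,F\rangle$. This is within $\delta\|\omega\|$ of $\theta\langle\omega,f\rangle$. Let $\delta\to0$ and $\theta\to1$. □

We can now compare the bounds for the general QAP.

**Theorem 5.4** *Let $Q$ be a Wigner matrix of order $n^2$ with law $w$, where $\mathbb Ew^2=1$. Let $\kappa=\kappa(w,[-1,\infty),[-1,\infty))$. Then, in probability,*

$$\frac{\mathrm{QAP}(Q)}{n^2}\to0,\qquad\frac{\mathrm{DNN}(Q)}{n^2}\to-\kappa,\qquad\frac{\mathrm{GSDP}(Q)}{n^2}\to-2,\qquad\frac{\mathrm{PB}(Q)}{n^2}\to-2.$$

*Proof:* Put $N=n^2$. For bounded $w$, Hoeffding's inequality and a union bound give $\mathrm{QAP}(Q)=O(n^{3/2}\sqrt{\log n})$. The general case follows by truncation, since a remainder $Q'$ changes the objective by at most $n\|Q'\|$.

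In PB the linear and constant terms are $O(n^{3/2})$, because $\|Q\|=O(n)$. The projected matrix has least eigenvalue $-(2+o(1))n$, by the norm estimate, interlacing and the semicircle law. Also $\mathrm{GSDP}(Q)\ge n\lambda_{\min}(Q)\ge-(2+o(1))n^2$.

Let $Y$ be feasible in DNN. Then $\operatorname{tr}Y=n$ and $E\bullet Y=n^2$. The matrix $M$ with off-diagonal entries $n(n+1)Y_{ia,jb}-1$ is loosely feasible, with $Z=n(n+1)Y$. Since $Q\bullet E=O(n^3)$, Lemma 5.1 gives $\mathrm{DNN}(Q)\ge-(\kappa+o(1))n^2$.

For the reverse inequality, apply Theorem 5.3 after an independent, uniformly random renumbering of the $N$ indices. We obtain $M$ with

$$M_{ia,jb}\ge-1,\quad M\succeq-nI,\quad Me=0,\quad \max|M_{ia,jb}|=O(1),\quad\|M\|=O(n).$$

The renumbered data are independent of the renumbering. So, relative to $M$, each line is a uniformly random set of $n$ indices. By Hoeffding's inequality for sampling without replacement, with high probability every column of $M$ has sum $o(n)$ on every line.

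Let $M_S$ be the principal submatrix on a line $S$. Separating the closed four-step walks with distinct vertices from the others gives

$$\mathbb E\operatorname{tr}M_S^4=O(n^{-4})\big(\operatorname{tr}M^4+N^3\big)+O(n^3)=O(n^3).$$

With high probability, therefore, only $o(n)$ lines have $\|M_S\|>n^{0.8}$. Set to zero the rows and columns on these lines, and then all gangster entries. The resulting matrix $M'$ has entries at least $-1$, and $M'\succeq-(n+2n^{0.8})I$. Its line sums are still $o(n)$. Only $o(N^2)$ entries have changed, so $Q\bullet M'=Q\bullet M+o(N^2)$ by Cauchy–Schwarz.

For fixed $0<t<1$, put

$$Y=\bar Y+tn^{-2}(\Psi\otimes\Psi)(M').$$

This satisfies all the equality constraints, and its gangster entries vanish. The entries of $(\Psi\otimes\Psi)(M')-M'$ are $o(1)$, so $Y\ge0$ for large $n$.

The matrices obtained from $M'$ by applying $\mathcal D$ in one or both factors are block diagonal up to a permutation, with blocks of order $n$ and entries $o(1)$. Their norms are therefore $o(n)$. Hence

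$$(\Psi\otimes\Psi)(M')\succeq-(1+o(1))\,n\,P\otimes P,$$

and $Y\succeq0$. Since $Q\bullet Y=t\,Q\bullet M/n^2+o(n^2)$, letting $t\to1$ proves the limit for DNN.

The same construction with $\mathcal I=[-C,C]$ gives a feasible point of GSDP. Part 4 of Proposition 2.2 then proves the limit for GSDP. □

Thus the gangster constraints close none of the gap of the eigenvalue bound, to leading order. By Proposition 2.2, nonnegativity closes at least half of it for every symmetric law, and never all of it.

For Gaussian costs, the extremal functions $1+\varphi$ and $1+\psi$ are positive parts of affine functions. Numerical evaluation gives a maximum at $L\approx1.92$, with $\gamma\approx1.207$, $\sigma\approx1.208$ and $\kappa\approx0.997$.

If the off-diagonal costs are $\mu+\tau w$, with $\mu,\tau>0$, then the mean adds $\mu n(n-1)$ to both QAP and DNN. In this case

$$\mathrm{DNN}/\mathrm{QAP}\to1-\kappa\tau/\mu.$$

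**Theorem 5.5** *Let $A$ be a Wigner matrix of order $n$ with law $w$. Let $B$ run through adjacency matrices of strongly regular graphs, and suppose that the intervals $\mathcal I_n,\mathcal J_n$ of Lemma 2.1 converge to admissible intervals $\mathcal I,\mathcal J$, with infinite endpoints allowed. Then, in probability,*

$$\mathrm{DNN}(A\otimes B)/(pn^2)\to-\kappa(w,\mathcal I,\mathcal J).$$

*Proof:* Fix $\delta>0$, and let $n$ be large. Multiplication by $1-\delta$ takes feasible points for $(\mathcal I_n,\mathcal J_n)$ to feasible points for $(\mathcal I,\mathcal J)$. It also takes the bounded points supplied by Theorem 5.3 to feasible points for $(\mathcal I_n,\mathcal J_n)$. Since $e^TAe=o(n^2)$, Lemma 2.1 and Theorem 5.3 give the result. □

For example, let $\mathbb Ew^2=1$, and let $B$ consist of $k$ equal disjoint cliques with $k/\sqrt n\to\beta\in(0,\infty)$. This is graph equipartition, whose eigenvalue and semidefinite bounds are studied in [7, 25, 17]. Here $\mathrm{PB}(A,B)=-(2+o(1))n^{3/2}$, and so

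$$\frac{\mathrm{DNN}(A\otimes B)}{\mathrm{PB}(A,B)}\to\frac{\kappa(w,[-1,\infty),[-\beta,\infty))}{2\beta}.$$

For Paley graphs $\mathcal I=\mathcal J=[-1,1]$. With Gaussian flows, the formula evaluates numerically to $0.709$. The corresponding constant for PB is $8/(3\pi)\approx0.849$.

The method can be checked against an independent inequality. The Lovász number satisfies $\vartheta(\mathsf G)\vartheta(\bar{\mathsf G})\ge N$ for every graph on $N$ vertices [20], and our construction attains this bound. The resulting statement is a well-known conjecture (see [4, 9]), and we make no claim of priority for it.

**Proposition 5.6** *For a uniformly random graph $\mathsf G$ on $N$ vertices, $\vartheta(\mathsf G)/\sqrt N\to1$ in probability.*

*Proof:* Take $m=1$, and let $A=R(\xi)$ be $-1$ on the nonedges. Recall that $\vartheta\le1+t$ if some matrix $M\succeq-tI$ has zero diagonal and equals $-1$ on the nonedges.

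The function $\psi=\frac{3\pi}4\max(\zeta,0)-1$ is centered. It has $\mathbb E\zeta\psi=\sigma:=3\pi/8$ and $\mathbb E\psi^2=2\sigma^2-1$. Run the alternation in Theorem 3.2 with this $\psi$, with $f_0=\xi$ and $r^2=s^2=\sigma^2-1$, and with $z=\xi y$ in place of step (a). We obtain $f=\xi+y+\xi y$ with $1+f\succeq0$.

Apply Lemma 5.2 to $F=\theta^{-1}T_\theta f$ and $\mathcal J=[-1/\theta,\infty)$. Since $F$ has the same form as $f$, the matrix $G$ is exactly $-1$ on the nonedges. So is $M=G+\Delta\circ(E-I+A)$. On the good indices, part 2 of the lemma and the Schur multiplier inequality give $\|\Delta\circ(A-I)\|=O(N^{0.2})$. The subgraph on these indices therefore has $\vartheta\le(1/\theta+C\delta+o(1))\sqrt N$.

A net argument and a union bound give $\|A_S\|=O(\sqrt{|S|\log N})$ for all sets $S$ simultaneously. So the subgraph on the bad indices has $\vartheta=o(\sqrt N)$. Since $\vartheta$ is subadditive over vertex partitions, $\vartheta(\mathsf G)\le(1+o(1))\sqrt N$. The same holds for $\bar{\mathsf G}$, and Lovász's inequality gives the lower bound. □

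## 6 Conclusion

For the general QAP with independent costs, the eigenvalue bound and the standard semidefinite bounds without sign constraints have the same limit. Nonnegativity accounts for the whole improvement of the DNN bound, and (1) gives its size. The same formula applies to a random matrix paired with a suitably scaled strongly regular graph.

Our argument gives no rate of convergence. When $A$ and $B$ are both random, the entries of $A\otimes B$ are dependent. The scalar $L$ would then have to be replaced by Gram matrices, and we do not know whether a formula as simple as (1) survives.
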